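# Consistency of Distributional Random Forests: A Short Proof and the Role of the Design Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributional Random Forest (Ćevid et al., 2022) estimates a multivariate conditional distribution by reweighting the training responses. Its main guarantee is a polynomial rate of convergence in the MMD metric at a fixed test point. We give a short proof, in which the variance is bounded by Jensen's inequality and the bias by a linear recursion for the expected side lengths of a cell. Under the original hypotheses, this yields the published rate at almost every test point and at every continuity point of the covariate density. At the remaining points it yields a polynomial rate whose exponent depends on the density. This exception cannot be removed: we construct a density taking two positive values for which the published rate fails at a point.

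## 1. Introduction

When the distribution of a response changes with the covariates, one must decide which observations are informative about a given test point. The Distributional Random Forest (DRF) decides this by growing many randomized trees and giving weight to the observations that share a leaf with the test point.

Let $\mathbf Y\in\mathbb R^d$ be the response and let $\mathbf X\in[0,1]^p$ be the covariates, with density $f$. Let $k$ be a bounded continuous kernel on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\varphi(\mathbf y)=k(\mathbf y,\cdot)$. The conditional distribution at $\mathbf x$ is represented by its embedding
$$\mu(\mathbf x)=\mathbb E[\varphi(\mathbf Y)\mid \mathbf X=\mathbf x].$$
The distance between two embeddings is the Maximum Mean Discrepancy (MMD) between the distributions.

Theorem 2 of Ćevid et al. (2022) concerns forests with the properties (P1)–(P5) recalled below, grown on subsamples of size $s\asymp n^\beta$. It assumes that $\mu$ is Lipschitz and that $f$ is bounded away from zero and infinity. It asserts that the forest estimate satisfies
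$$\|\hat\mu_n(\mathbf x)-\mu(\mathbf x)\|_{\mathcal H}=\mathcal O_p(n^{-\gamma}),\qquad
\gamma=\frac12\min\left(1-\beta,\ \frac{\log((1-\alpha)^{-1})}{\log(\alpha^{-1})}\,\frac{\pi}{p}\,\beta\right).\tag{1}$$

In this paper we prove (1) by a direct argument. The statement needs one qualification: **for discontinuous $f$, it is false if required at every $\mathbf x$** (Theorem 3). With no added hypothesis, we prove (1) for almost every $\mathbf x$, including all continuity points of $f$, and we prove a polynomial rate for every $\mathbf x$ (Theorem 1).

### 1.1 Related work and our contribution

The proof of Ćevid et al. (2022) follows Wager and Athey (2018). For the variance, it develops the Hoeffding decomposition of Hilbert space-valued statistics and bounds the variance of a tree by conditioning on its leaf. For the bias, it quotes Lemma 2 of Wager and Athey (2018), a tail bound for the leaf diameter that quantifies an argument of Meinshausen (2006). That lemma combines a large deviation bound for the number of splits per coordinate with the concentration theory of Wager and Walther (2015). It is stated for uniform covariates, but is quoted with the same exponent for general densities. Theorem 3 shows that this extension is not valid at every point.

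The theorem is restated by Näf et al. (2023), who go on to study asymptotic normality. It is also the starting point of Kundu and Linero (2026), who treat functional responses and assume a continuous density. Bladt and Lemvig (2026) give elementary consistency proofs for honest trees with a continuous density and a growing number of points per leaf. Bettinger et al. (2026) obtain rates for random-split regression trees and show that their cells can be too elongated for optimal rates.

Our tools are classical. Writing a U-statistic as an average over disjoint blocks is due to Hoeffding (1963, Section 5), and variance bounds of the resulting type are familiar for subsampled ensembles (Bühlmann and Yu, 2002). Recursions for expected side lengths have been used for particular splitting rules by Biau et al. (2008), Denil et al. (2014) and Duroux and Scornet (2018). The idea of converting sample fractions into volume fractions by uniform concentration is that of Wager and Athey (2018). Our Lemma 5 is a crude version of the bounds of Wager and Walther (2015), for which an ordinary grid suffices.

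Our contribution has three parts. First, we combine these tools into a complete proof that needs no Hoeffding decomposition, no counting of splits and no result from the forest literature. Second, we localize the recursion, so that only the behavior of $f$ near $\mathbf x$ enters the exponent. Finally, we show that the exponent cannot be free of $f$ at all points. The one substantial theorem we quote is the classical strong differentiation theorem. It serves only to justify the words "almost every" and is not needed for continuous $f$.

## 2. Method

We observe i.i.d. pairs $(\mathbf X_i,\mathbf Y_i)$, $i=1,\dots,n$. A *box* is a product of subintervals of $[0,1]$. We write $|R|$ for the volume of a set $R$ and $\nu(R)=\int_R f$ for its mass.

### 2.1 Forest Building

A tree recursively divides $[0,1]^p$ by splits of the form $\{x_j\le l\}$, $\{x_j>l\}$. It uses auxiliary randomness $\varepsilon$ that is independent of the data. As in the original theorem, the splitting criterion matters only through the following properties.

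- **(P1)** (*Data sampling*) Each tree uses $s$ of the $n$ observations, drawn without replacement.
- **(P2)** (*Honesty*) The subsample is divided into two halves, independently of the data. Only the responses of one half $\mathcal I$ are averaged in the leaves, and these responses play no part in choosing the splits.
- **(P3)** (*$\alpha$-regularity*) Each child receives at least a fraction $\alpha\in(0,0.2]$ of its parent's points. Each leaf holds between $\kappa$ and $2\kappa-1$ points, for a fixed $\kappa\in\mathbb N$.
- **(P4)** (*Symmetry*) Reordering the subsample does not change the randomized output.
- **(P5)** (*Random-split*) Given the splits leading to a node, its split is along coordinate $j$ with probability at least $\pi/p$, for every $j$ and a fixed $\pi>0$.

As in Wager and Athey (2018), the splits may use the covariates of $\mathcal I$, and the points counted in (P3) are those of $\mathcal I$. We write $m$ for the number of counted points and $N(R)$ for the number of them in $R$. The proofs use only that these points are i.i.d. and that $m\asymp s$. They therefore also apply if $\mathcal I$ is the whole subsample. They apply as well if (P3) counts the other half or both halves, provided the leaves contain points of $\mathcal I$, so that the estimate is defined.

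The conditioning in (P5) is implicit in the original formulation. Without it, a tree could draw one coordinate at the root and never split on any other.

### 2.2 Weighting Function

Let $\mathcal L(\mathbf x)$ be the leaf containing $\mathbf x$, viewed as a box. A single tree returns
$$T=\sum_{i\in\mathcal I}w_i\,\varphi(\mathbf Y_i),\qquad 
w_i=\frac{\mathbb 1\{\mathbf X_i\in\mathcal L(\mathbf x)\}}{\#\{i'\in\mathcal I:\mathbf X_{i'}\in\mathcal L(\mathbf x)\}}.$$
Let $T_S$ be the output of the tree grown on the index set $S$, averaged over $\varepsilon$. The estimator in (1) is the infinite forest
$$\hat\mu_n(\mathbf x)=\binom ns^{-1}\sum_{S\subset\{1,\dots,n\},\ \#S=s}T_S .$$
In particular, $\mathbb E\hat\mu_n(\mathbf x)=\mathbb ET$.

## 3. Theoretical Results

We first state the convergence theorem and then show that its exceptional points can occur. The proofs are in Appendices A and B.

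### 3.1 Convergence of Conditional Distribution Estimates

Property (P3) makes a split remove a fraction of the *mass* of a cell, whereas the bias depends on the fraction of *length* removed. To compare the two, let $\rho(\mathbf x)$ be the infimum of all $\rho$ such that
$$\frac{\nu(A)}{\nu(R)}\le\rho\,\frac{|A|}{|R|}+o(1)\qquad\text{as }\operatorname{diam}R\to0,\tag{2}$$
uniformly over boxes $A\subset R$ with $\mathbf x\in R$ and $|R|>0$. We always have $1\le\rho(\mathbf x)\le\sup f/\inf f$.

**Theorem 1.** *Let the forest satisfy (P1)–(P5), with $s\asymp n^\beta$ for some $0<\beta<1$. Let $k$ be bounded and continuous, let $f$ be bounded away from zero and infinity, and let $\mu$ be Lipschitz.*

*(a) For every $\mathbf x\in[0,1]^p$,*
$$\mathbb E\|\hat\mu_n(\mathbf x)-\mu(\mathbf x)\|_{\mathcal H}^2=\mathcal O\!\left(\frac sn+s^{-2\theta}\right)
\quad\text{for all }\ 0<\theta<\theta(\mathbf x):=\frac{\log\!\big(1-\frac{\alpha\pi}{p\,\rho(\mathbf x)}\big)}{\log\alpha}.$$

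*(b) The rate (1) holds whenever $\rho(\mathbf x)\le 3/2$. Moreover, $\rho(\mathbf x)=1$ for almost every $\mathbf x$ and at every continuity point of $f$.*

**Remark 2.** The original theorem also assumes a bounded conditional second moment of $\varphi(\mathbf Y)$. This follows from the boundedness of $k$, as noted by Näf et al. (2023). Where $\rho(\mathbf x)=1$, the exponent $\theta(\mathbf x)$ is at least $8/5$ times the bias exponent behind (1); see (6) below.

### 3.2 Convergence of the Induced Estimates

Part (a) gives $\|\hat\mu_n(\mathbf x)-\mu(\mathbf x)\|_{\mathcal H}\to0$ in probability at every $\mathbf x$. This is the only consequence of (1) that Ćevid et al. (2022) use in their corollaries on bounded continuous functions, distribution functions and quantiles. Those corollaries therefore remain valid at every test point.

### 3.3 Exceptional Test Points

Take $p=2$, $d=1$ and $k(y,y')=e^{-(y-y')^2/2}$, and let $Y$ be the first coordinate of $\mathbf X$. Then $\mu(\mathbf x)=\varphi(x_1)$ is Lipschitz, because
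$$\|\varphi(y)-\varphi(y')\|_{\mathcal H}^2=2-2k(y,y')\le(y-y')^2.$$

Consider any forest satisfying (P1)–(P4), with $s\asymp n^\beta$, that chooses each split coordinate by a fresh toss of a fair coin. It satisfies (P5) with $\pi=1$. The thresholds may be sample medians, maximizers of the MMD criterion among the thresholds allowed by (P3), or anything else that these properties permit.

**Theorem 3.** *For every $\alpha\in(0,0.2]$ and $\eta>0$ there is a density $f$ on $[0,1]^2$, taking two positive values, such that every forest of this kind satisfies*
$$\|\mathbb E\hat\mu_n(\mathbf 0)-\mu(\mathbf 0)\|_{\mathcal H}\ge s^{-\eta}\qquad\text{for all large }n.$$
*If $\eta<\gamma/\beta$, then $n^\gamma\|\hat\mu_n(\mathbf 0)-\mu(\mathbf 0)\|_{\mathcal H}\to\infty$ in probability, so (1) fails at $\mathbf 0$.*

## 4. Conclusion

The consistency of DRF rests on two facts. Averaging over all subsamples reduces the variance at least as much as averaging over disjoint ones, and each level of a tree shrinks the expected side lengths of a cell by a constant factor. That factor is free of the design density at almost every point, but not at every point.

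## Appendix A. Derivations and Proofs

**Preliminaries.** We work under the hypotheses of Theorem 1. Since $k$ is continuous, $\mathcal H$ is separable, and expectations in $\mathcal H$ are Bochner integrals. Put $K=\sup_{\mathbf y}k(\mathbf y,\mathbf y)$. Each $T_S$ is an average of feature vectors, so $\|T_S\|_{\mathcal H}^2\le K$. Constants may depend on $\mathbf x$ and on the fixed parameters, but not on $n$, which we take to be large.

**Lemma 4** (Variance). $\ \mathbb E\|\hat\mu_n(\mathbf x)-\mathbb ET\|_{\mathcal H}^2\le 2Ks/n.$

*Proof.* Permute the indices uniformly at random, and let $S_1,\dots,S_b$ be the first $b=\lfloor n/s\rfloor$ consecutive blocks of length $s$. Each block is a uniform subset of size $s$. Hence $\hat\mu_n(\mathbf x)$ is the conditional expectation of $b^{-1}\sum_iT_{S_i}$ given the data. Given the permutation instead, the $T_{S_i}$ are independent with mean $\mathbb ET$. By Jensen's inequality,
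$$\mathbb E\|\hat\mu_n(\mathbf x)-\mathbb ET\|_{\mathcal H}^2\le\mathbb E\Big\|\frac1b\sum_{i=1}^b(T_{S_i}-\mathbb ET)\Big\|_{\mathcal H}^2\le\frac Kb\le\frac{2Ks}n.\qquad\blacksquare$$

Call a split *$\alpha'$-balanced* if each child has at least a fraction $\alpha'$ of the parent's $\nu$-mass.

**Lemma 5** (Counts and mass). *There is an event $\mathcal E$ of probability $1-\mathcal O(1/m)$, determined by the counted covariates, on which*
$$\frac{m\nu(R)}{N(R)}=1+\mathcal O\!\left(\frac1{\log m}\right)$$
*uniformly over all boxes with $N(R)\ge\log^4m$. Consequently, for fixed $\alpha'<\alpha$ and large $m$, every split whose two children each hold at least $\log^4m$ points is $\alpha'$-balanced on $\mathcal E$.*

*Proof.* A binomial variable $N$ with mean $\lambda$ satisfies $\mathbb Ee^{t(N-\lambda)}\le e^{\lambda(e^t-1-t)}\le e^{\lambda t^2}$ for $|t|\le1$. Put $\delta=1/\log m$. Markov's inequality with $t=\pm\delta$ gives, for each fixed box,
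$$\mathbb P\big(|N(R)-m\nu(R)|>\delta m\nu(R)+\log^3m\big)\le2e^{-\log^2m}.$$
Let $\mathcal E$ be the event that this deviation occurs for no closed box with corners in $\{0,\frac1m,\dots,1\}^p$. There are at most $(m+1)^{2p}$ such boxes, so $\mathbb P(\mathcal E^c)=\mathcal O(1/m)$.

Every box lies between two grid boxes, the inner one possibly empty, whose masses differ by $\mathcal O(1/m)$. On $\mathcal E$, all boxes therefore satisfy
$$|N(R)-m\nu(R)|\le\delta m\nu(R)+2\log^3m.$$
If $N(R)\ge\log^4m$, the ratio $z=m\nu(R)/N(R)$ thus obeys $|1-z|\le\delta(z+2)$. This is the first claim. The second follows from it and (P3). $\blacksquare$

**Lemma 6** (Leaf diameter). *If $0<\theta<\theta(\mathbf x)$, then $\mathbb E\operatorname{diam}\mathcal L(\mathbf x)=\mathcal O(m^{-\theta})$.*

*Proof.* Put $q=\pi/p$. By the definition of $\theta(\mathbf x)$, we can choose $0<a<\alpha/\rho(\mathbf x)$ with $1-qa<\alpha^\theta$. Fix $\alpha'$ with $a\rho(\mathbf x)<\alpha'<\alpha$.

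Let $R_0\supset R_1\supset\cdots$ be the cells containing $\mathbf x$, and let $J_t$ be the coordinate along which $R_t$ is split. Let $D$ be the largest integer with $\alpha^Dm\ge\log^4m$. By (P3), all nodes of depth at most $D$ hold at least $\log^4m\ge 2\kappa$ points. Hence $\mathcal L(\mathbf x)\subset R_D$, and on $\mathcal E$ the splits of $R_0,\dots,R_{D-1}$ are $\alpha'$-balanced.

For $t\le D$, let $\ell_{t,j}$ be the $j$-th side length of $R_t$ if the splits of $R_0,\dots,R_{t-1}$ are all $\alpha'$-balanced, and let it be $0$ otherwise. Put $\ell_t=\sum_j\ell_{t,j}\le p$. These quantities are determined by the splits leading to $R_t$.

The split of $R_t$ shortens side $J_t$ by the fraction $|R_t\setminus R_{t+1}|/|R_t|$. If the split is $\alpha'$-balanced, this fraction is at least $a_0=\alpha'\inf f/\sup f$. By (2), it is also at least $a$ when $\operatorname{diam}R_t\le r$, for some constant $r>0$. Therefore
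$$\ell_{t+1,j}\le(1-a_0\mathbb 1\{J_t=j\})\,\ell_{t,j}\qquad\text{always},\tag{3}$$
$$\ell_{t+1,j}\le(1-a\,\mathbb 1\{J_t=j\})\,\ell_{t,j}\qquad\text{if }\ell_t\le r.\tag{4}$$

Choose $c\ge1$ with $(1-a_0)^c\le1/2$. Raising (3) to the power $c$ and using (P5) gives $\mathbb E\ell_{t,j}^c\le(1-q/2)^t$. By Markov's inequality, $\mathbb P(\ell_t>r)\le C(1-q/2)^t$ with $C=p(p/r)^c$. Now (4) and (P5) give
$$\mathbb E\ell_{t+1}\le(1-qa)\,\mathbb E\ell_t+pC(1-q/2)^t.\tag{5}$$
Divide by $(1-qa)^{t+1}$ and sum over $t<D$. The resulting geometric series converges because $a<1/2$, so $\mathbb E\ell_D=\mathcal O((1-qa)^D)$.

Since $1-qa<\alpha^\theta$ and $\alpha^D=m^{-1+o(1)}$, this is $\mathcal O(m^{-\theta})$. As $\theta<1$, we conclude that
$$\mathbb E\operatorname{diam}\mathcal L(\mathbf x)\le\mathbb E\ell_D+p\,\mathbb P(\mathcal E^c)=\mathcal O(m^{-\theta}).\qquad\blacksquare$$

**Proof of Theorem 1.** (a) Condition on $\varepsilon$, on the division into halves, on all covariates and on the responses outside $\mathcal I$. By (P2), the weights $w_i$ are then fixed, and $\varphi(\mathbf Y_i)$ has conditional mean $\mu(\mathbf X_i)$ for $i\in\mathcal I$. The weights are nonnegative, sum to one and vanish outside the leaf. Hence
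$$\|\mathbb ET-\mu(\mathbf x)\|_{\mathcal H}=\Big\|\mathbb E\sum_{i\in\mathcal I}w_i\big(\mu(\mathbf X_i)-\mu(\mathbf x)\big)\Big\|_{\mathcal H}\le\operatorname{Lip}(\mu)\,\mathbb E\operatorname{diam}\mathcal L(\mathbf x).$$
By Lemma 6 this is $\mathcal O(s^{-\theta})$. Adding its square to the variance bound of Lemma 4 proves (a).

(b) Let $\theta_0=\frac{\pi}{2p}\frac{\log((1-\alpha)^{-1})}{\log(\alpha^{-1})}$, so that $\gamma=\min\big(\frac{1-\beta}2,\beta\theta_0\big)$. The inequalities $z\le-\log(1-z)\le z/(1-z)$ give
$$\frac{\theta(\mathbf x)}{\theta_0}\ge\frac{2(1-\alpha)}{\rho(\mathbf x)}\ge\frac{8}{5\rho(\mathbf x)}.\tag{6}$$
If $\rho(\mathbf x)\le3/2$, we may therefore take $\theta=\theta_0$ in (a), and (1) follows from Markov's inequality.

It remains to identify points with $\rho(\mathbf x)=1$. Suppose that
$$\frac1{|R|}\int_R|f-f(\mathbf x)|\to0\qquad\text{as }\operatorname{diam}R\to0,\ R\ni\mathbf x.\tag{7}$$
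Then $\nu(A)=f(\mathbf x)|A|+o(|R|)$ uniformly over $A\subset R$, including $A=R$. So (2) holds with $\rho=1$. Condition (7) clearly holds at continuity points.

The strong differentiation theorem (Jessen et al., 1935) states that, for bounded measurable $g$ and almost every $\mathbf x$, the average of $g$ over a box $R\ni\mathbf x$ tends to $g(\mathbf x)$ as $\operatorname{diam}R\to0$. Apply it to $g=|f-c|$ for all rational $c$. For almost every $\mathbf x$, the upper limit in (7) is then at most $2|f(\mathbf x)-c|$ for all rational $c$, and hence is zero. $\blacksquare$

## Appendix B. Construction of an Exceptional Point

This appendix proves Theorem 3 and is not used for Theorem 1. We concentrate the density on a thin cusp ending at the origin. As long as both coordinates are split regularly, the cell has to follow the cusp, and its first side shrinks very slowly.

**The density.** Choose integers $M\ge8/\eta$ and $L\ge2$ with $(1-2^{1-L})^{1/L}\ge(1-\alpha)^{\eta/4}$. Put
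$$\Lambda=2\Big(\frac{16}\alpha\Big)^{2L},\qquad\tau=\frac{\alpha}{8(M+1)\Lambda^2},\qquad B=\{(u,v)\in[0,1]^2:\ u^M/2\le v\le u^M\}.$$
Let $f$ be proportional to $\mathbb 1_B+\tau\mathbb 1_{B^c}$.

The cells containing the origin have the form $R_t=[0,u_t]\times[0,v_t]$. Write
$$h_t=\min(u_t^M,v_t),\qquad H_t=\max(u_t^M,v_t),\qquad\lambda=1+1/M\le2.$$
Every $(u,v)\in B\cap R_t$ satisfies
$$v\le u^M\le2h_t,\tag{8}$$
and every $(u,v)\in B$ with $u^M\le h_t$ lies in $R_t$. Integrating the height $u^M/2$ of $B$ gives the first pair of bounds below, and the second pair is immediate:
$$h_t^\lambda\le2(M+1)\,|B\cap R_t|\le4h_t^\lambda,\qquad h_t^\lambda\le|R_t|\le H_t^\lambda.\tag{9}$$

**One split.** Suppose that $H_t\le\Lambda h_t$ and that the split of $R_t$ is $(\alpha/2)$-balanced. By (9),
$$\frac{\nu(R_t\setminus B)}{\nu(R_t)}\le\frac{\tau|R_t|}{|B\cap R_t|}\le2(M+1)\tau\Lambda^2=\frac\alpha4.$$
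Each child $A$ therefore has $\nu(B\cap A)\ge\frac\alpha4\nu(R_t)$, and hence $|B\cap A|\ge\frac\alpha4|B\cap R_t|$. For $A=R_{t+1}$, this and (9) give
$$h_{t+1}\ge\frac{\alpha}{16}\,h_t.\tag{10}$$
The other child contains a point of $B$, which lies beyond the threshold. By (8),
$$u_{t+1}^M\le2h_t\ \text{ if }J_t=1,\qquad v_{t+1}\le2h_t\ \text{ if }J_t=2.\tag{11}$$

**A sufficiently likely event.** By (P3), the tree has depth at most $D'=\lceil\log m/\log((1-\alpha)^{-1})\rceil$. Extend the tosses $J_0,J_1,\dots$ beyond the leaf by unused ones, and divide them into consecutive blocks of length $L$. Let $\mathcal C$ be the event that each of the first $\lceil D'/L\rceil$ blocks contains both outcomes. By the choice of $L$, there is a constant $c_1>0$ with
$$\mathbb P(\mathcal C)=(1-2^{1-L})^{\lceil D'/L\rceil}\ge c_1m^{-\eta/4}.$$

Let $\mathcal F$ be the event that no point of the subsample lies in $[0,m^{-2/M}]\times[0,m^{-1+1/M}]$. The expected number of such points is $\mathcal O(m^{-1/M})$, so $\mathbb P(\mathcal F)\to1$. The tosses are independent of $\mathcal E\cap\mathcal F$. Thus, for large $m$,
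$$\mathbb P(\mathcal C\cap\mathcal E\cap\mathcal F)\ge\tfrac12c_1m^{-\eta/4}.\tag{12}$$

**The leaf on this event.** Let $t_*$ be the first $t$ with $N(R_t)<\alpha^{-1}\log^4m$. The children of $R_0,\dots,R_{t_*-1}$ all hold at least $\log^4m$ points. By Lemma 5, these splits are $(\alpha/2)$-balanced and $|R_{t_*}|=\mathcal O(m^{-1}\log^4m)$.

We show by induction that $H_t\le\Lambda h_t$ for all $t\le t_*$. Assume this at all times before $t$, so that (10) and (11) hold at those times.

- If $t<2L$, then $H_t\le1=h_0\le\Lambda h_t$ by (10).
- If $t\ge2L$, the preceding $2L$ tosses include a whole block, so both coordinates were split during these steps. Since $u_t$, $v_t$ and $h_t$ are nonincreasing, (11) and (10) give $H_t\le2h_{t-2L}\le\Lambda h_t$.

It follows from (9) that, for large $m$,
$$v_{t_*}\le\Lambda h_{t_*}\le\Lambda|R_{t_*}|^{M/(M+1)}\le m^{-1+1/M}.$$
The leaf is contained in $R_{t_*}$. Because $\mathcal F$ holds, every observation in it has first coordinate $Y_i>m^{-2/M}\ge m^{-\eta/4}$.

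**The bias.** All responses are nonnegative, so (12) gives $\mathbb E\sum_iw_iY_i\ge\frac12c_1m^{-\eta/2}$. On $[0,1]$, the derivative of $y\mapsto k(-1,y)$ is at most $-2e^{-2}<-1/4$. Since $\|\varphi(-1)\|_{\mathcal H}=1$,
$$\|\mu(\mathbf 0)-\mathbb ET\|_{\mathcal H}\ge\langle\mu(\mathbf 0)-\mathbb ET,\varphi(-1)\rangle_{\mathcal H}
=\mathbb E\sum_iw_i\big(k(-1,0)-k(-1,Y_i)\big)\ge\frac{c_1}8m^{-\eta/2}.$$
This exceeds $s^{-\eta}$ for large $n$, which proves the first claim.

Finally, $\gamma\le(1-\beta)/2$, so Lemma 4 gives $n^\gamma\|\hat\mu_n(\mathbf 0)-\mathbb ET\|_{\mathcal H}=\mathcal O_p(1)$. If $\eta<\gamma/\beta$, then $n^\gamma s^{-\eta}\to\infty$, and the second claim follows from the triangle inequality. $\blacksquare$

## References

- J. Bettinger, F. Portier and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641, 2026.
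- G. Biau, L. Devroye and G. Lugosi. Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research*, 9:2015–2033, 2008.
- M. Bladt and R. F. Lemvig. Consistency of honest decision trees and random forests. arXiv:2601.14991, 2026.
- P. Bühlmann and B. Yu. Analyzing bagging. *Annals of Statistics*, 30:927–961, 2002.
- D. Ćevid, L. Michel, J. Näf, P. Bühlmann and N. Meinshausen. Distributional random forests: heterogeneity adjustment and multivariate distributional regression. *Journal of Machine Learning Research*, 23, 2022. arXiv:2005.14458.
- M. Denil, D. Matheson and N. de Freitas. Narrowing the gap: random forests in theory and in practice. *International Conference on Machine Learning*, 2014.
- R. Duroux and E. Scornet. Impact of subsampling and tree depth on random forests. *ESAIM: Probability and Statistics*, 22:96–128, 2018.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
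- B. Jessen, J. Marcinkiewicz and A. Zygmund. Note on the differentiability of multiple integrals. *Fundamenta Mathematicae*, 25:217–234, 1935.
- P. Kundu and A. R. Linero. Conditional distribution estimation for functional responses with random forests. arXiv:2608.08247, 2026.
- N. Meinshausen. Quantile regression forests. *Journal of Machine Learning Research*, 7:983–999, 2006.
- J. Näf, C. Emmenegger, P. Bühlmann and N. Meinshausen. Confidence and uncertainty assessment for distributional random forests. *Journal of Machine Learning Research*, 24, 2023. arXiv:2302.05761.
- S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association*, 113:1228–1242, 2018.
- S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.
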